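\documentclass[letterpaper,12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\mis}{\mathrm{mis}}
\newcommand{\Iobs}{\mathcal{I}_{\obs}}

\begin{document}
\title{A Short Proof of Asymptotic Normality for Fractional Imputation with Confounders Missing at Random}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

An observational study of a treatment must adjust for confounders, and some of their values are usually unrecorded. When a fitted model supplies those values, its sampling error passes into the estimated treatment effect. Corder and Yang (2020, Theorem 2) quantify this error for fractional imputation (FI): their estimator is consistent and asymptotically normal, with an explicit variance. This article gives a short and elementary proof of that theorem.

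\subsection{Imputed Estimating Equations}

FI (Kim, 2011; Yang and Kim, 2016) replaces an incomplete record by many weighted completions. As their number grows, the weighted average of an estimating function becomes its conditional expectation under the fitted model. The theorem concerns the root of the resulting equation. The main difficulty is that the distribution defining the conditional expectation is estimated from the same sample.

\subsection{Approaches to the Limit Theorem}

Results of this type go back to Wang and Robins (1998) and Robins and Wang (2000); see also Kim and Shao (2013) and, for causal estimators under multiple imputation, Guan and Yang (2019). Corder and Yang follow this route. They make three Taylor expansions, twice differentiate a conditional expectation, and leave the remainders to unstated regularity conditions.

The shortest earlier argument known to us stacks the estimating equation with the score equation (Newey and McFadden, 1994, Section 6; Stefanski and Boos, 2002; Lok, 2021, Section 5.1). For FI, it requires differentiating the conditional expectations throughout a neighborhood of the true parameter, applying the mean value theorem, and proving a uniform law of large numbers for the Jacobian at the random intermediate points. A variant needs less smoothness but relies on empirical process theory (van der Vaart, 1998, Theorem 5.21). All of these arguments integrate out the missing values first and expand afterwards.

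\subsection{Conditioning Last as an Alternative}

We reverse that order. The unobserved true value of a confounder is itself a draw from the correct imputation distribution. We treat it as a single imputed value and attach a weight to it. The estimated parameter then appears only in an ordinary product, the weight times the estimating function. We linearize this product and condition on the observed data at the end. As a result:
\begin{enumerate}
\item one use of the product rule gives all the coefficients in the variance formula;
\item the limit law needs no derivative of a conditional expectation and no mean value theorem, and differentiability is assumed only at the true parameter;
\item by symmetry, the expected size of the remainder is at most that for one record, so the expansion needs no uniform law of large numbers or empirical process bound.
\end{enumerate}
The only limit theorems used are dominated convergence, the law of large numbers, the central limit theorem, and Slutsky's theorem.

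The contribution is this argument, and its ingredients are familiar. The weight is the importance weight of Kim (2011), with the true distribution as the proposal. Moving a parameter from a distribution into a weight is the likelihood ratio method of simulation (Glynn, 1990). We keep the stacking from the work cited above. Differentiability at one point with a dominated remainder appears in Newey and McFadden (1994, Section 7), and bounding an exchangeable average by one term is a standard device.

Section 2 fixes notation. Section 3 proves the theorem and explains three corrections that its printed formulas require. Section 4 gives an example in which the uncorrected formulas fail, and Section 5 concludes. The appendix treats consistency for nonlinear estimating functions and checks the smoothness and moment conditions in a standard model.

\section{Setup and Notation}

\subsection{Treatment Effects with Fully Observed Data}

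Let $Z=(X,A,Y)$ consist of confounders $X$, a binary treatment $A$, and the outcome $Y=Y(A)$, where $Y(0)$ and $Y(1)$ are integrable potential outcomes. The target is $\tau_0=E\{Y(1)-Y(0)\}$.

\begin{assumption}[Ignorability]
For $a=0,1$, $Y(a)$ is independent of $A$ given $X$.
\end{assumption}

\begin{assumption}[Overlap]
Almost surely, $0<\mathrm{pr}(A=1\mid X)<1$.
\end{assumption}

Let $f(Z;\eta)$ be a correctly specified model, with true value $\eta_0$ and support free of $\eta$. The components of $\eta=(\alpha,\beta,\theta)$ index the confounder, outcome, and propensity score models. A factor for the always observed confounders may be left unspecified, since it cancels below. The score is $S(\eta)=\partial\log f(Z;\eta)/\partial\eta$, and $U(\tau,\eta)=U(\tau;Z\mid\eta)$ is a full-data estimating function.

\begin{example}[IPW and AIPW]
Write $e=\mathrm{pr}(A=1\mid X;\theta)$ and $\mu_a=E(Y\mid X,A=a;\beta)$. The inverse propensity weighted estimating function and its augmented version are
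\begin{align*}
U_{\mathrm{IPW}}&=\frac{AY}{e}-\frac{(1-A)Y}{1-e}-\tau,\\
U_{\mathrm{AIPW}}&=\mu_1-\mu_0+\frac{A(Y-\mu_1)}{e}-\frac{(1-A)(Y-\mu_0)}{1-e}-\tau.
\end{align*}
By Assumptions 1 and 2, at $(\tau_0,\eta_0)$ each has conditional mean $E\{Y(1)-Y(0)\mid X\}-\tau_0$ given $X$. Hence each has mean zero.
\end{example}

We also allow $\tau$ to be a vector and $U$ to be a nonlinear function of the same dimension.

\subsection{Missing Data Notation}

The response pattern $R$ splits $X$ into an observed part $X_{\obs}$ and a missing part $X_{\mis}$. The observed record is $O=(R,X_{\obs},A,Y)$. The pairs $(Z_i,R_i)$, $i\geq1$, are independent copies of $(Z,R)$, and $P_n$ averages over the first $n$ of them.

\begin{assumption}[Missing at random, MAR]
For every pattern $r$, $\mathrm{pr}(R=r\mid Z)$ depends only on the components of $Z$ observed under $r$.
\end{assumption}

Put $c(\eta)=f(X_{\mis}\mid X_{\obs},A,Y;\eta)$, with $c(\eta)=1$ for a complete record. Let $E(\,\cdot\mid O;\eta)$ denote integration over $X_{\mis}$ against this density. Under MAR the response probability cancels from Bayes' rule, so $E(\,\cdot\mid O;\eta_0)$ is the true conditional expectation $E(\,\cdot\mid O)$.

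\subsection{Estimation Under MAR}

Define
\begin{gather*}
\overline U(\tau,\eta)=E\{U(\tau,\eta)\mid O;\eta\},\\
S_{\obs}(\eta)=E\{S(\eta)\mid O;\eta\},\qquad
S_{\mis}(\eta)=\partial\log c(\eta)/\partial\eta.
\end{gather*}
As in Corder and Yang, the maximum likelihood estimator $\hat\eta$ and the FI estimator $\hat\tau$ satisfy
\begin{equation}\label{eq:ee}
P_nS_{\obs}(\hat\eta)=0,\qquad P_n\overline U(\hat\tau,\hat\eta)=0.
\end{equation}
The second equation is their equation (6). It suffices that both hold with probability tending to one. We stack them by writing
\[
\xi=\begin{pmatrix}\tau\\ \eta\end{pmatrix},\qquad
W(\xi)=\begin{pmatrix}U(\tau,\eta)\\ S(\eta)\end{pmatrix},\qquad
\overline W(\xi)=\begin{pmatrix}\overline U(\tau,\eta)\\ S_{\obs}(\eta)\end{pmatrix}.
\]
In formulas, a function or derivative with no argument is evaluated at $\xi_0=(\tau_0,\eta_0)$. Jacobians are denoted by $\partial_\tau$, $\partial_\eta$, and $\partial_\xi$. All functions are jointly measurable in the data and the parameter, and $o_p(|h|)$ means $|h|$ times a term that tends to zero in probability.

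\section{Fractional Imputation}

\subsection{Weighting the Unobserved Value}

Give the actual value of $X_{\mis}$ the weight $\omega(\eta)=c(\eta)/c(\eta_0)$, and put $H(\xi)=\omega(\eta)W(\xi)$. Cancelling $c(\eta_0)$ inside the integrals gives
\begin{equation}\label{eq:weight}
\overline W(\xi)=E\{H(\xi)\mid O\},\qquad 1=E\{\omega(\eta)\mid O\}.
\end{equation}
These conditional expectations are taken under the true distribution, whatever the value of $\xi$. At $\eta_0$ the weight equals $1$ and has gradient $S_{\mis}$.

The variance will involve the matrices
\begin{equation}\label{eq:matrices}
\begin{gathered}
\lambda=E(\partial_\tau U),\qquad
\Iobs=-E(\partial_\eta S+SS_{\mis}^T),\\
\kappa=E(\partial_\eta U+US_{\mis}^T)\,\Iobs^{-1}.
\end{gathered}
\end{equation}
Corder and Yang do not list their regularity conditions. We use the following ones; Remark 1 covers the other customary choice.

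\begin{assumption}[Regularity]\label{as:reg}
(a) Almost surely, $W(\cdot)$ and $\omega(\cdot)$ are differentiable at the true value, and
\[
|H(\xi)-H(\xi_0)|+|\omega(\eta)-1|\leq K|\xi-\xi_0|
\]
on a fixed neighborhood $N$ of $\xi_0$, where $K=K(Z,R)$ is integrable.
(b) $EW=0$, and $W$ and $S_{\mis}$ have finite second moments.
(c) $\lambda$ and $\Iobs$ are nonsingular.
\end{assumption}

The last assumption serves only to exclude distant roots. Its first alternative holds automatically for IPW and AIPW.

\begin{assumption}[Identification]\label{as:id}
One of the following holds.
(a) $U(\tau,\eta)+\tau$ does not depend on $\tau$.
(b) $\hat\tau$ lies in a compact set $\mathcal T$ on which $EU(\tau,\eta_0)$ vanishes only at $\tau_0$, and for some neighborhood $N'$ of $\eta_0$ the function $\omega(\eta)U(\tau,\eta)$ is continuous on $\mathcal T\times N'$ and bounded there by an integrable variable.
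\end{assumption}

\subsection{Asymptotic Results}

\begin{theorem}\label{thm}
Suppose that Assumptions 1--5 hold and $\hat\eta\to\eta_0$ in probability. Then $\hat\tau$ is consistent, and
\begin{equation}\label{eq:linear}
\hat\tau-\tau_0=-\lambda^{-1}P_n(\overline U+\kappa S_{\obs})+o_p(n^{-1/2}).
\end{equation}
Consequently $\sqrt n(\hat\tau-\tau_0)\to\mathcal N(0,V)$ in distribution, where
\[
V=\lambda^{-1}\Omega(\lambda^{-1})^T,\qquad
\Omega=\mathrm{Var}(\overline U+\kappa S_{\obs}).
\]
Moreover,
\begin{equation}\label{eq:louis}
\Iobs=-E(\partial_\eta S_{\obs})=-E(\partial_\eta S)-E(S_{\mis}S_{\mis}^T).
\end{equation}
\end{theorem}

\begin{proof}
By the product rule, the derivative of $H$ at $\xi_0$ is $\dot H=\partial_\xi W+W\,(0,\;S_{\mis}^T)$. Its operator norm is at most $K$, and by \eqref{eq:matrices} its mean is the invertible matrix
\[
J=\begin{pmatrix}\lambda&\kappa\Iobs\\ 0&-\Iobs\end{pmatrix}.
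\]

\emph{Linearization.} Let $h$ be any function of $O_1,\dots,O_n$ that tends to zero in probability. We claim that
\begin{equation}\label{eq:key}
P_n\overline W(\xi_0+h)=P_n\overline W+Jh+o_p(|h|).
\end{equation}
We may reset $h$ to $0$ when $\xi_0+h\notin N$. We may also shuffle the records at random before computing $h$, since this preserves the joint law of the terms in \eqref{eq:key}. Define $r_i$ by
\begin{equation}\label{eq:one}
H_i(\xi_0+h)=H_i(\xi_0)+\dot H_ih+|h|\,r_i,
\end{equation}
with $r_i=0$ if $h=0$. Because of the shuffle, $r_1,\dots,r_n$ have the same distribution. The function $H_1$ does not change with $n$ and is differentiable at $\xi_0$, so $r_1\to0$ in probability. Since $|r_1|\leq2K_1$, dominated convergence gives $E|r_1|\to0$.

Now average \eqref{eq:one} over $i$ and condition on $\mathcal O$, the observed sample together with the shuffle. This fixes $h$. The records are independent, so \eqref{eq:weight} gives
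\[
P_n\overline W(\xi_0+h)=P_n\overline W+\{P_nE(\dot H\mid O)\}h+|h|\,E(P_nr\mid\mathcal O).
\]
The matrix in braces tends to $J$ by the law of large numbers, and $E|E(P_nr\mid\mathcal O)|\leq E|r_1|\to0$. This proves \eqref{eq:key}.

\emph{Limit law.} Under Assumption \ref{as:id}(a), taking $h=(0,\hat\eta-\eta_0)$ in \eqref{eq:key} gives $\hat\tau-\tau_0=P_n\overline U(\tau_0,\hat\eta)\to EU=0$ in probability. Under Assumption \ref{as:id}(b), consistency is proved in Appendix A.1.

We may therefore take $h=(\hat\tau-\tau_0,\hat\eta-\eta_0)$. The left side of \eqref{eq:key} vanishes by \eqref{eq:ee}, so $Jh+o_p(|h|)=-P_n\overline W=O_p(n^{-1/2})$. As $J$ is invertible, $h=O_p(n^{-1/2})$. Adding $\kappa$ times the lower block of \eqref{eq:key} to the upper block leaves
\[
0=P_n(\overline U+\kappa S_{\obs})+\lambda(\hat\tau-\tau_0)+o_p(n^{-1/2}).
\]
This is \eqref{eq:linear}. The central limit theorem and Slutsky's theorem give the limit law.

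\emph{The two forms of $\Iobs$.} By Assumption \ref{as:reg}(a), dominated convergence applies to the difference quotients of \eqref{eq:weight} at $\xi_0$. It gives $\partial_\xi\overline W=E(\dot H\mid O)$ and $E(S_{\mis}\mid O)=0$. The mean of the former identity gives the first equality in \eqref{eq:louis}. The difference $S-S_{\mis}$ is the gradient of $\log f(X_{\obs},A,Y;\eta)$ at $\eta_0$, a function of $O$. Hence $E(SS_{\mis}^T)=E(S_{\mis}S_{\mis}^T)$, which gives the second.
\end{proof}

\begin{remark}
One may instead impose the classical conditions on the imputed functions: differentiation under the integral sign is allowed, and $\partial_\xi\overline W(\xi)$ has an integrable bound near $\xi_0$. The same proof then applies with $\overline W$ in place of $H$. Indeed, that choice satisfies \eqref{eq:weight}, has dominated difference quotients, and has mean derivative $J$. Thus the argument also covers the usual reading of the unstated conditions.
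\end{remark}

\subsection{The Variance Formula}

Theorem \ref{thm} is Theorem 2 of Corder and Yang, with three corrections to the formulas printed in the arXiv version.

First, their definition of $S_{\mis}$ takes a further conditional expectation given the observed data, which makes it identically zero. We use the conditional score itself, as the calculation in their proof does.

Second, their second expression for $\Iobs$ adds $E(S_{\mis}S_{\mis}^T)$. This term must be subtracted, as in \eqref{eq:louis}, which is the missing information identity of Orchard and Woodbury (1972) and Louis (1982).

Third, their statement suppresses the dependence of $U$ on $\eta$ and has
\begin{equation}\label{eq:printed}
\kappa=E(US_{\mis}^T)\,\Iobs^{-1}.
\end{equation}
Our $\kappa$ equals this exactly when $E(\partial_\eta U)=0$. That includes every $U$ free of $\eta$. It also includes AIPW, because
\begin{align*}
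\partial_\theta U_{\mathrm{AIPW}}&=-\left\{\frac{A(Y-\mu_1)}{e^2}+\frac{(1-A)(Y-\mu_0)}{(1-e)^2}\right\}\partial_\theta e,\\
\partial_\beta U_{\mathrm{AIPW}}&=\left(1-\frac Ae\right)\partial_\beta\mu_1-\left(1-\frac{1-A}{1-e}\right)\partial_\beta\mu_0
\end{align*}
both have conditional mean zero given $X$, and $\partial_\alpha U_{\mathrm{AIPW}}=0$. For IPW with an estimated propensity score, the term $E(\partial_\eta U)$ is needed, as is well known for complete data (Lunceford and Davidian, 2004).

\section{Application to a Binary Model}

Let $X$, $A$, $Y$, and $R$ be independent Bernoulli$(1/2)$ variables, with $Y(0)=Y(1)=Y$ and with $X$ observed when $R=1$. Model $X$, $Y$, and $A$ as independent Bernoulli variables with means $\alpha$, $\beta$, and $\theta$. All the assumptions hold, $\tau_0=0$, and $\Iobs=\mathrm{diag}(2,4,4)$.

For $\alpha$, the complete-data information is $4$ and the missing information is $2$. Half of the values of $X$ are observed, so the observed information is $2=4-2$. Adding the two terms would give $6$.

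Since $\hat\theta=P_nA$, the IPW estimator is the difference between the mean outcomes of the two arms. Its asymptotic variance is therefore $1$. Here $U=2(2A-1)Y$ is a function of $O$, so \eqref{eq:printed} would give $\kappa=0$ and $V=\mathrm{Var}(U)=2$. In \eqref{eq:matrices}, however, $E(\partial_\theta U)=-2$ and $\kappa=(0,0,-1/2)$. The score for $\theta$ is $2(2A-1)$, so
\[
\overline U+\kappa S_{\obs}=(2A-1)(2Y-1),
\]
which has the correct variance $1$.

\section{Summary and Future Work}

The FI estimating equation is the true conditional expectation of a weighted complete-data equation. Its limit theory therefore follows from linearizing one weighted record and then conditioning. The argument covers arbitrary missingness patterns, IPW, AIPW, and smooth vector-valued estimating functions.

Like the original theorem, Theorem \ref{thm} assumes that $\hat\eta$ is consistent and concerns the exact conditional expectations in \eqref{eq:ee}. Finitely many imputations add a Monte Carlo error. It would be useful to know whether an equally short argument controls that error when the number of imputations grows with $n$.

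\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Corder, N. and Yang, S. (2020). Estimating average treatment effects utilizing fractional imputation when confounders are subject to missingness. \emph{Journal of Causal Inference} 8. doi:10.1515/jci-2019-0024; arXiv:1905.11497.
\item Glynn, P. W. (1990). Likelihood ratio gradient estimation for stochastic systems. \emph{Communications of the ACM} 33(10), 75--84.
\item Guan, Q. and Yang, S. (2019). A unified framework for causal inference with multiple imputation using martingale. arXiv:1911.04663.
\item Kim, J. K. (2011). Parametric fractional imputation for missing data analysis. \emph{Biometrika} 98, 119--132.
\item Kim, J. K. and Shao, J. (2013). \emph{Statistical Methods for Handling Incomplete Data}. Chapman and Hall/CRC.
\item Lok, J. J. (2021). How estimating nuisance parameters can reduce the variance (with consistent variance estimation). arXiv:2109.02690.
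\item Louis, T. A. (1982). Finding the observed information matrix when using the EM algorithm. \emph{Journal of the Royal Statistical Society B} 44, 226--233.
\item Lunceford, J. K. and Davidian, M. (2004). Stratification and weighting via the propensity score in estimation of causal treatment effects: a comparative study. \emph{Statistics in Medicine} 23, 2937--2960.
\item Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. \emph{Handbook of Econometrics} 4, 2111--2245.
\item Orchard, T. and Woodbury, M. A. (1972). A missing information principle: theory and applications. \emph{Proceedings of the Sixth Berkeley Symposium} 1, 697--715.
\item Robins, J. M. and Wang, N. (2000). Inference for imputation estimators. \emph{Biometrika} 87, 113--124.
\item Stefanski, L. A. and Boos, D. D. (2002). The calculus of M-estimation. \emph{The American Statistician} 56, 29--38.
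\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. \emph{Annals of Mathematical Statistics} 20, 595--601.
\item Wang, N. and Robins, J. M. (1998). Large-sample theory for parametric multiple imputation procedures. \emph{Biometrika} 85, 935--948.
\item Yang, S. and Kim, J. K. (2016). Fractional imputation in survey sampling: a comparative review. \emph{Statistical Science} 31, 415--432.
\end{list}

\appendix
\section{Appendix}

\subsection{Consistency for Nonlinear Estimating Functions}

This step is not needed for IPW or AIPW. Under Assumption \ref{as:id}(b) we use the covering argument of Wald (1949). Fix $\varepsilon>0$, and put $u(t)=EU(t,\eta_0)$ and $F=\{t\in\mathcal T:|t-\tau_0|\geq\varepsilon\}$. For each $t\in F$, dominated convergence gives a relatively open ball $B_t$ about $(t,\eta_0)$ in $\mathcal T\times N'$ such that
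\[
\rho_t=\sup_{(\tau,\eta)\in B_t}|\omega(\eta)U(\tau,\eta)-U(t,\eta_0)|
\]
has mean less than $|u(t)|$. By \eqref{eq:weight} and the law of large numbers,
\[
\inf_{(\tau,\eta)\in B_t}|P_n\overline U(\tau,\eta)|
\geq|P_n\overline U(t,\eta_0)|-P_nE(\rho_t\mid O)
\longrightarrow|u(t)|-E\rho_t>0.
\]
Finitely many of these balls cover $F\times\{\eta_0\}$, and by compactness they cover $F\times N''$ for some neighborhood $N''$ of $\eta_0$. With probability tending to one, none of them contains a root and $\hat\eta\in N''$. Thus $\mathrm{pr}(\hat\tau\in F)\to0$.

\subsection{Regularity in a Normal--Logistic Model}

We check Assumption \ref{as:reg}(a) and (b) for IPW and AIPW in the model that Corder and Yang simulate. This check is not part of the proof of Theorem \ref{thm}. The missing confounder and the outcome follow normal linear regressions, treatment follows a logistic regression, and $E\exp(a|Z|^2)<\infty$ for some $a>0$. For some constant $C\geq1$ and all $\xi$ near $\xi_0$,
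\[
|S(\eta)|\leq Q=C(1+|Z|^2),\qquad
|W(\xi)|+|\partial_\xi W(\xi)|\leq D=C\exp(C|Z|).
\]
Let $|\xi-\xi_0|\leq\delta$, $L_\eta=f(Z;\eta)/f(Z;\eta_0)$, and $B=\exp(\delta Q)$. Then $B^{-1}\leq L_\eta\leq B$ and $|L_\eta-1|\leq QB|\eta-\eta_0|$. For small $\delta$, $QB$ has a finite fourth moment.

By dominated convergence, $\omega(\eta)=L_\eta/E(L_\eta\mid O)$ is differentiable at $\eta_0$, and differentiating $EL_\eta=1$ gives $ES=0$. Together with Example 1, this yields $EW=0$. Jensen's inequality gives $1/E(L_\eta\mid O)\leq E(B\mid O)$, so
\[
|\omega(\eta)-1|\leq K_0|\eta-\eta_0|,\qquad
K_0=E(B\mid O)\{QB+E(QB\mid O)\}.
\]
It follows that $|S_{\mis}|\leq K_0$ and $|H(\xi)-H(\xi_0)|\leq(K_0+1)D|\xi-\xi_0|$. Both $K_0$ and $D$ are square integrable, so the conditions hold with $K=K_0+(K_0+1)D$.

\end{document}
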